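# Data Aggregation with log log n Observations per Item: A Sharp Entropy Threshold for Logit and Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer observes $n$ items for $m$ periods each and wants to estimate the demand coefficients that the items share. Each item also has its own intercept and its own slopes on $q\ge1$ features with a bounded density. We determine how large $m$ must be for pooling to deliver its full value. We consider canonical-link generalized linear models with integer outcomes, including logit and Poisson. The aggregation structure is given, the coefficients are bounded, and the features are bounded and independent across items and periods.

Suppose that one observation has entropy at least $h$ and that $(1+\varepsilon)\,q\log\log n/h\le m\le n^{o(1)}$. We construct an estimator that is $\sqrt{nm}$-consistent and asymptotically normal with the Cramér–Rao covariance. The threshold is sharp. Near any instance with entropy $h$, if $m\le(1-\varepsilon)\,q\log\log n/h$, no estimator is even $\sqrt n$-consistent uniformly over small item-specific changes in the coefficients and feature distributions.

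*Key words:* data aggregation; demand estimation; generalized linear models; incidental parameters

## 1. Introduction

Retailers typically have many items and a short sales history for each. Cohen, Zhang, and Jiao (2022) address this with a generalized linear model (GLM) in which a coefficient can be shared by all items, shared within a cluster, or specific to one item. They show that pooling divides the variance of a shared coefficient roughly by the number of items that share it. Their theory fixes the number of items $n$ and lets the number of observations per item $m$ grow. The reason to pool, however, is that $n$ is large and $m$ is small.

When sales are discrete, the two regimes behave differently. Each set of estimated individual-level coefficients leaves a bias, generally of order $1/m$, in the maximum likelihood estimate of the shared ones. This bias does not average out across items. It is the incidental parameter problem of Neyman and Scott (1948), and it generally invalidates the usual confidence intervals unless $m\gg n$.

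The classical cure is to condition on a sufficient statistic for the individual-level coefficients. This works for intercepts. It fails as soon as an item has its own slope on a continuous feature $W$, such as price. The sufficient statistic $\sum_jY_jW_j$ then determines the entire integer sales history almost surely, and no information remains after conditioning.

We therefore ask: how many observations per item are needed before pooling $n$ items is worth what the long-history theory promises?

### 1.1. Main Results and Contributions

Let $q$ be the number of individual-level slopes and $h$ the entropy, in nats, of one observation given its features. We work with canonical links, a given aggregation structure, and the boundedness, independence and density conditions of Section 2. The answer is
$$m^*=\frac{q\,\log\log n}{h}.$$

- **Full efficiency above the threshold.** For $(1+\varepsilon)m^*\le m\le n^{o(1)}$, an explicit estimator is asymptotically normal, centered at the truth, and has the Cramér–Rao covariance (Proposition 1). The individual-level coefficients may depend arbitrarily on the features.
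- **Impossibility below it.** For $m\le(1-\varepsilon)m^*$, every estimator has a worst-case error that exceeds $1/\sqrt n$ by a power of $\log n$ (Proposition 2). The items in this bound have nearly identical coefficients and nearly identical, but unknown, feature distributions.

What matters is thus the total entropy $mh$ of an item's history, which must exceed $\log\log n$ for each individual-level slope.

### 1.2. Related Literature

*Data pooling.* We use the model of Cohen et al. (2022). Their algorithm learns which coefficients are shared, as do the methods of Duan and Wang (2023) and, for linear models, Li and Li (2026). We study a difficulty that remains even when this structure is known.

*Incidental parameters.* Conditional likelihood removes item intercepts from logit and Poisson models at fixed $m$ (Andersen 1970, Hausman et al. 1984). Chamberlain (2010) shows how exceptional this is for binary outcomes, and Bonhomme (2012) gives a general method for finding exact moment conditions when they exist.

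Otherwise one lets $m$ grow. First-order bias corrections require $m\gg n^{1/3}$ (Li et al. 2003, Hahn and Newey 2004). Corrections of any fixed order still require a power of $n$ (Dhaene and Jochmans 2015, Bonhomme et al. 2024). Dhaene and Weidner (2023) and, for average effects, Beyhum et al. (2026) study corrections of unbounded order. These methods cover more link functions than ours. The fastest bias decay we know of in this literature is exponential in $m$, which corresponds to $m$ of order $\log n$. For the models studied here, we reduce this requirement exponentially and find its exact constant.

*Techniques.* The closest construction is the projected score of Waterman and Lindsay (1996), which in an exponential family removes polynomials in the sufficient statistic. We apply it with degree $\log n$ inside small cells. Approximate conditioning also appears in Honoré and Kyriazidou (2000). The main new step is to show that a projection of such high degree loses almost no information. It borrows the collision argument for random subset sums (Impagliazzo and Naor 1996). It also borrows Shmerkin's (2014) device of splitting a convolution into a well-spread factor and a factor with Fourier decay.

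**Structure of the paper.** Section 2 presents the model, Section 3 the estimator, and Section 4 the two main results. The proofs are in the appendices.

## 2. Model

Item $i\le n$ has sales $Y_{i,j}\in\{0,1,2,\dots\}$ in period $j\le m$. Given all features, the sales are independent, and $Y_{i,j}$ has distribution $Q_{\eta_{i,j}}$, where
$$Q_\eta(y)=\nu(y)\,e^{y\eta-H(\eta)},\qquad \eta_{i,j}=X_{i,j}'\theta+U_{i,j}'\alpha_i,\qquad U_{i,j}=(1,W_{i,j}')'.\tag{1}$$
The function $\nu$ is known, $\nu(0),\nu(1)>0$, and $H$ is finite on $\mathbb R$. We write $G=H'$. The logit, binomial and Poisson models all have this form.

The vector $\theta\in\mathbb R^p$ collects the shared coefficients. A cluster-level coefficient with known clusters is included by multiplying its feature by a cluster indicator. The vector $\alpha_i\in\mathbb R^{q+1}$ holds the intercept and slopes of item $i$. The dimensions $p,q\ge1$ are fixed.

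**Assumption 1.** For a constant $B\ge1$:

(a) The pairs $(X_{i,j},W_{i,j})$ are independent, with an unknown law $F_i$ for item $i$. We have $|X_{i,j}|,|W_{i,j}|\le B$, and $W_{i,j}$ has a Lebesgue density bounded by $B$.

(b) $|\theta|,|\alpha_i|\le B$. Each $\alpha_i$ may be nonrandom or any function of the features.

(c) Let $\Sigma_i$ be the covariance of the residual from the population regression of $X_{i,j}$ on $U_{i,j}$. Then $n^{-1}\sum_i\Sigma_i\succeq I/B$.

The entropy of one observation is
$$h(F,\theta,\alpha)=\int\sum_y Q_\eta(y)\log\frac1{Q_\eta(y)}\,dF(x,w),\qquad \eta=x'\theta+(1,w')\alpha .$$

For a sales history $y=(y_1,\dots,y_m)$, define
$$T_i(y)=\sum_jy_jX_{i,j},\quad N(y)=\sum_jy_j,\quad V_i(y)=\sum_jy_jW_{i,j},\quad S_i=(N,V_i).$$
Given the features, the probability of $y$ is proportional to $\omega_{i,\theta}(y)e^{\alpha_i'S_i(y)}$, where
$$\omega_{i,b}(y)=e^{b'T_i(y)}\prod_j\nu(y_j).$$

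Let $v_{i,j}=G'(\eta_{i,j})$, and let the matrix $\Gamma_i$ minimize $\sum_jv_{i,j}|X_{i,j}-\Gamma U_{i,j}|^2$. Put $z_{i,j}=X_{i,j}-\Gamma_iU_{i,j}$. The efficient score and the information are
$$r_i=\sum_j\big(Y_{i,j}-G(\eta_{i,j})\big)z_{i,j},\qquad J_i=\sum_jv_{i,j}z_{i,j}z_{i,j}',\qquad J=\sum_iJ_i.\tag{2}$$
Note that $T_i-r_i$ is an affine function of $S_i$.

Given the features, $J^{-1}$ is the Cramér–Rao bound for $\theta$ when the $\alpha_i$ are unknown. It is also the asymptotic covariance of the aggregate maximum likelihood estimator when $n$ is fixed and $m\to\infty$. We take it as the benchmark.

## 3. Data Aggregation by Local Projection

Fix a constant $K$ such that $N(Y_i)>Km$ has probability at most $e^{-m}$ for all admissible features and coefficients. For logit one can take $K=1$. Let $\mathcal Y$ be the finite set of possible histories with $N(y)\le Km$, and let $D=\lceil\log n\rceil$.

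**Algorithm 1.**

1. *Cells.* Tile $\mathbb R^q$ by half-open cubes of side $m^{-3}$. For item $i$, put two histories of $\mathcal Y$ in the same cell if they have the same $N$ and their values of $V_i$ lie in the same cube.
2. *Pilot.* Maximize the concave function
$$\ell(b)=\sum_{i:\,Y_i\in\mathcal Y}\log\frac{\omega_{i,b}(Y_i)}{\sum_{y\in\text{cell of }Y_i}\omega_{i,b}(y)}.$$
Round the maximizer to the nearest point $\theta_0$ of $m^{-2}\mathbb Z^p$.
3. *Projection.* In each cell, regress $T_i(y)$ on all polynomials in $V_i(y)$ of degree at most $D$, using least squares with weights $\omega_{i,\theta_0}(y)$. Let $\rho_i(y)$ be the residual, and set $\rho_i=0$ outside $\mathcal Y$.
4. *Pooling.* Define
$$\Psi(b)=\sum_i\rho_i(Y_i)\,e^{-(b-\theta_0)'T_i(Y_i)},\qquad \hat J=\sum_i\rho_i(Y_i)\rho_i(Y_i)'.$$
Starting from $\theta_0$, apply the update $b\leftarrow b+\hat J^{-1}\Psi(b)$ a total of $D$ times. Call the result $\hat\theta$.

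If the pilot does not exist or $\hat J$ is singular, return $0$.

The regression in Step 3 runs over *possible* histories and uses no sales data beyond $\theta_0$. The algorithm does not need to know $h$ or $F_i$. Since $|\mathcal Y|=e^{O(m)}$, when $m=O(\log\log n)$ it takes $n(\log n)^{O(1)}$ arithmetic operations plus one $p$-dimensional concave maximization.

## 4. The Entropy Threshold

**Proposition 1.** *Fix $h>0$ and $\varepsilon>0$. Consider any sequence of instances of (1), with $n\to\infty$, that satisfies Assumption 1 with a fixed $B$. Suppose that $h(F_i,\theta,\alpha_i)\ge h$ for all $i$ and that*
$$(1+\varepsilon)\,\frac{q\log\log n}{h}\le m\le n^{o(1)}.$$

*(a) With probability tending to one, the eigenvalues of $J/(nm)$ lie between two positive constants. Moreover, $\hat J=J+o_P(nm)$.*

*(b) $J^{1/2}(\hat\theta-\theta)$ converges in distribution to $\mathcal N(0,I_p)$.*

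Wald intervals and tests based on $\hat J$ are therefore asymptotically valid. This includes the test of whether a cluster-level feature can be moved to the aggregate level.

The next result shows that the constant $q/h$ cannot be improved.

**Proposition 2.** *Fix $\theta^*$, $\alpha^*$, and a law $F$ as in Assumption 1(a), and let $h=h(F,\theta^*,\alpha^*)$. Fix $\varepsilon,\kappa\in(0,1)$ and suppose that*
$$m\le(1-\varepsilon)\,\frac{q\log\log n}{h}.$$
*There is $c>0$ such that, with $t_n=(\log n)^c/\sqrt n$, every estimator $\tilde\theta$ based on the features and sales satisfies*
$$\liminf_{n\to\infty}\ \sup\ \mathbb P\big[\,|\tilde\theta-\theta|\ge t_n/2\,\big]\ge\tfrac12 .$$
*The supremum is over $|\theta-\theta^*|\le t_n$, nonrandom $\alpha_i$ with $|\alpha_i-\alpha^*|\le\kappa$, and feature laws with $|dF_i/dF-1|\le\kappa$.*

If $F$ also satisfies Assumption 1(c), these instances satisfy Assumption 1 for a suitable $B$. Their entropies are arbitrarily close to $h$ when $\kappa$ is small. The two propositions therefore locate the same threshold.

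The reason for the threshold is as follows. To make the bias smaller than $1/\sqrt n$, an estimating function must be nearly orthogonal to polynomials in $V_i$ of degree about $\log n$. Such polynomials can distinguish about $(\log n)^q$ positions in $\mathbb R^q$, while an item has about $e^{mh}$ likely histories.

If histories outnumber positions, $S_i$ looks Gaussian at this resolution. Projecting out the polynomials then costs no more than projecting out linear functions. If positions outnumber histories, a polynomial can read the history off $V_i$. A slight change in the population of items can then imitate a change in $\theta$.

For logit demand with purchase probabilities near one half, the threshold is about $q\log_2\log n$. Slow-moving items have lower entropy and need proportionally longer histories.

## 5. Conclusion

In canonical GLMs for discrete demand, the full value of pooling becomes available at $q\log\log n/h$ observations per item, and not before.

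The result has limits. It is asymptotic, and the proofs discard polynomial factors in $m$, so the formula is not a finite-sample rule. It takes the aggregation structure as given and does not cover noncanonical links such as probit. Finally, the lower bound uses item-specific feature distributions, which the model of Cohen et al. (2022) allows. We do not claim it for nonrandom coefficients when all items are known to share one feature distribution.

## Appendix A: Auxiliary Results

We drop the index $i$ when discussing one item. The symbols $P$, $E$ and $\|\cdot\|$ denote probability, expectation and the $L^2$ norm given the features, whereas $\mathbb P$ and $\mathbb E$ also average over the features. Positive constants $c,C$ do not depend on $n$ or $i$ and may change between occurrences. Throughout, $n$ and $m$ are large.

Uniformly over bounded $\eta$, the quantities $Q_\eta(0)$, $Q_\eta(1)$ and $G'(\eta)$ lie in $[c,C]$, and $Ee^{aY_j}$ is bounded for each fixed $a$. Hence $Q_\eta(y)\le Ce^{-y}$ and $E[Q_{\eta_j}(Y_j)^{-1/2}]\le C$. Chernoff bounds therefore apply to sums of $Y_j$ and of $-\log Q_{\eta_j}(Y_j)$. Since $\sum_j|z_j|^2\le Cm$, we also have
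$$E|r|^4\le Cm^2\quad\text{for every realization of the features.}\tag{3}$$

We use two published results.

- **Tubes** (Wongkew 1993). Take the zeros, within a unit ball, of a nonzero polynomial of degree at most $D$ on $\mathbb R^q$. If $D\delta\le1$, their $\delta$-neighborhood has volume at most $C_qD\delta$.
- **Jackson's theorem** (Newman and Shapiro 1964). An $L$-Lipschitz function on $[-a,a]^q$ is uniformly within $C_qLa/D$ of a polynomial of degree at most $D$ in each variable.

**Lemma 1.** *Let $\alpha$ be nonrandom, and let $\tilde Y$ be a copy of $Y$ that is independent of it given the features. For every $\delta>0$,*
$$\mathbb P\big[Y\ne\tilde Y,\ |V(Y)-V(\tilde Y)|_\infty\le\delta\big]\le Cm\delta^q.$$

*Proof.* Take a union bound over the periods $j$ with $Y_j\ne\tilde Y_j$, and condition on all other periods. For values $a\ne b$ of $(Y_j,\tilde Y_j)$, the event confines $W_j$ to a cube of side at most $2\delta$. Whatever the features of period $j$, these values have probability at most $Ce^{-a-b}$. Sum over $a$, $b$ and $j$. $\square$

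**Lemma 2.** *For $\xi\in[-\pi,\pi]\times\mathbb R^q$, put $u_j=\xi'U_j$ and $\varphi_j=Ee^{\mathrm iu_jY_j}$. There is $c_1>0$ with the following properties.*

*(a) If $|\xi|\le c_1$, then $|\varphi_j|\le e^{-cu_j^2}$ and*
$$E\big[(Y_j-G(\eta_j))e^{\mathrm iu_jY_j}\big]=\varphi_j\cdot\big(\mathrm iv_ju_j+O(|\xi|^2)\big).$$

*(b) If $|\xi|>c_1$ and $\alpha$ is nonrandom, then $\mathbb E|\varphi_j|^2\le1-c$.*

*Proof.* We have $|\varphi_j|^2\le1-2Q_{\eta_j}(0)Q_{\eta_j}(1)(1-\cos u_j)$. Choose $c_1$ so small that $|u_j|\le1$ and $|\varphi_j|\ge1/2$ whenever $|\xi|\le c_1$. Part (a) follows by Taylor expansion.

For (b), write $\xi=(\xi_0,\xi_1)$. If $|\xi_1|\le c_1/(4B)$, then $u_j$ is at distance at least $c_1/4$ from $2\pi\mathbb Z$. Otherwise $u_j$ has density at most $C/|\xi_1|$ on an interval of length $2B|\xi_1|$, so $u_j$ modulo $2\pi$ has a bounded density. In both cases $\mathbb E(1-\cos u_j)\ge c$. $\square$

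Let $\mathcal F$ be the linear space of functions of $y$ that vanish outside $\mathcal Y$ and equal a polynomial in $V$ of degree at most $D$ on each cell. Cauchy–Schwarz gives $|E[rf]|\le Cm^{1/2}\|f\|$. The key lemma improves the exponent.

**Lemma 3.** *Under the conditions of Proposition 1, let $A=\{\alpha:|\alpha|\le B,\ h(F,\theta,\alpha)\ge h\}$. With probability at least $1-C/m$ over the item's features,*
$$|E[rf]|\le Cm^{5/12}\|f\|\qquad\text{for all }\alpha\in A\text{ and }f\in\mathcal F.\tag{4}$$

*Proof.* Split the periods into two blocks, the second consisting of the last $\lceil m^{1/3}\rceil$ periods. Superscripts $(1)$ and $(2)$ denote quantities computed from one block alone. In particular, $r^{(1)}$ uses its own regression matrix $\Gamma^{(1)}$.

Assumption 1(a) implies $\mathbb E[U_jU_j']\succeq cI$. By Chebyshev's inequality, the event
$$\mathcal G=\Big\{\sum\nolimits_{j\in\text{block }1}U_jU_j'\succeq cmI\Big\}$$
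has probability at least $1-C/m$. On $\mathcal G$, both regression matrices are bounded and $|\Gamma-\Gamma^{(1)}|\le Cm^{-2/3}$. Hence
$$\|r-r^{(1)}\|\le Cm^{1/6}.\tag{5}$$
In Steps 1–5, $\alpha\in A$ is fixed.

• **Step 1.** *The first block spreads $S$ out at a very fine scale.*

Fix $h'$ with $h/(1+\varepsilon)<h'<h$, and put $\delta=e^{-\sqrt m}/D$. The lower bound on $m$ gives $\delta^{-q}\le e^{h'm}$.

Let $\mathcal T$ be the event that the first-block history has $P$-probability at most $e^{-h'm}$ and total sales at most $Km$. Chernoff bounds give
$$\mathbb E\,P(\mathcal T^c)\le e^{-cm}.\tag{6}$$

Let $\zeta$ be uniform on $\{0\}\times[-\delta/2,\delta/2]^q$ and independent of everything else. Equip $\mathbb Z\times\mathbb R^q$ with counting measure times Lebesgue measure. Let $\mu$ be the density of the measure $P(\mathcal T,\ S^{(1)}+\zeta\in\cdot\,)$. Then
$$\int\mu^2\le\delta^{-q}\sum_{y,\tilde y\in\mathcal T}P(y)P(\tilde y)\,\mathbf 1\big\{|V^{(1)}(y)-V^{(1)}(\tilde y)|_\infty\le\delta\big\}.$$
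The terms with $y=\tilde y$ contribute at most $\delta^{-q}e^{-h'm}\le1$. Lemma 1 bounds the others, so
$$\mathbb E\int\mu^2\le Cm.\tag{7}$$

• **Step 2.** *The second block removes high frequencies.*

Let $w$ be the vector-valued density of the measure $E[r^{(1)}\mathbf 1_{\mathcal T}\mathbf 1\{S+\zeta\in\cdot\,\}]$. Define $\mu_r$ in the same way with $S^{(1)}$ in place of $S$. On $\mathcal G$ we have $|\mu_r|\le Cm\mu$.

The Fourier transforms satisfy $\hat w=\hat\mu_r\prod_{j\in\text{block }2}\varphi_j$. Both $\mathcal G$ and $\mu_r$ depend only on the first block's features. Averaging first over the second block, and then using Lemma 2(b), Plancherel's identity and (7), gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{|\xi|>c_1}|\hat w|^2\Big]\le Cm^3e^{-cm^{1/3}}.\tag{8}$$

By Markov's inequality, with probability at least $1-3e^{-m^{1/4}}$, each of the three random quantities in (6)–(8) is at most $e^{m^{1/4}}$ times the stated bound. In Steps 3–5 we work on this event and on $\mathcal G$. We call a quantity *negligible* if it decays faster than every power of $m$.

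• **Step 3.** *We have $\int|w|\le C(\log m)^{(q+1)/2}$.*

The normal equations give $\sum_{j\in\text{block }1}v_jz_j^{(1)}U_j'=0$. For $|\xi|\le c_1$, Lemma 2(a) therefore yields
$$\big|E[r^{(1)}e^{\mathrm i\xi'S^{(1)}}]\big|=\prod_j|\varphi_j|\cdot\Big|\sum_jz^{(1)}_j\big(\mathrm iv_ju_j+O(|\xi|^2)\big)\Big|\le Cm|\xi|^2e^{-cm|\xi|^2},$$
where $j$ runs over the first block.

The same bound holds for $|\hat w(\xi)|$, up to the negligible error $E[|r^{(1)}|\mathbf 1_{\mathcal T^c}]$. Integrating its square and adding the negligible high-frequency part gives $\int|w|^2\le Cm^{-(q+1)/2}$.

The ball of radius $\sqrt m\log m$ around $ES$ has measure at most $C(\sqrt m\log m)^{q+1}$, so Cauchy–Schwarz proves the claim on this ball. The integral outside the ball is negligible by (3) and Bernstein's inequality for $S$.

• **Step 4.** *For every $f\in\mathcal F$ and $t\in\mathbb R$, we have $|E[r\mathbf 1\{f>t\}]|\le Cm^{1/6}$.*

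View $f$ as a function on $\mathbb Z\times\mathbb R^q$. It is a polynomial on each of the at most $m^C$ cubes that carry a cell, and zero elsewhere.

Suppose that $\mathbf 1\{f(S)>t\}\ne\mathbf 1\{f(S+\zeta)>t\}$. Then the segment from $S$ to $S+\zeta$ either meets the boundary of one of these cubes, or lies in one cube and meets a zero of the nonzero polynomial $f-t$ there. By the tube bound, $S+\zeta$ lies in a set $\mathcal Z$ of measure
$$|\mathcal Z|\le m^CD\delta=m^Ce^{-\sqrt m}.$$
Convolution with the law of $S^{(2)}$ does not increase $L^2$ norms. Hence
$$P(\mathcal T,\ S+\zeta\in\mathcal Z)\le\Big(|\mathcal Z|\int\mu^2\Big)^{1/2},$$
which is negligible uniformly in $f$ and $t$.

It follows that $E[r^{(1)}\mathbf 1\{f(S)>t\}]$ differs negligibly from $\int_{\{f>t\}}w$. The claim now follows from Step 3 and (5).

• **Step 5.** *Inequality (4) holds for the fixed $\alpha$.*

Let $\|f\|=1$, and let $f_L$ be $f$ clipped to $[-L,L]$ with $L=m^{1/6}$. We have $Er=0$ and $f_L=-L+\int_{-L}^L\mathbf 1\{f>t\}\,dt$, so Step 4 gives $|E[rf_L]|\le Cm^{1/3}$. By Hölder's inequality and (3),
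$$E|r(f-f_L)|\le(E|r|^4)^{1/4}\,\|f\|\,P(|f|>L)^{1/4}\le Cm^{1/2}L^{-1/2}=Cm^{5/12}.$$

• **Step 6.** *The bound is uniform in $\alpha$.*

Take a union bound over an $m^{-2}$-net of $A$ that is contained in $A$ and has at most $Cm^{2q+2}$ points. On $\mathcal G$ and for $y\in\mathcal Y$, moving $\alpha$ to the nearest net point changes $P(y)$ by a factor $1+O(1/m)$ and changes $r(y)$ by $O(1/m)$. Moreover, $|r(y)|\le Cm$. Since $f$ vanishes outside $\mathcal Y$, the value of $E[rf]$ changes by at most $C\|f\|$, and $\|f\|$ changes by a bounded factor. $\square$

## Appendix B: Proofs of Statements

### Proof of Proposition 1

We prove both parts together. Call an item *good* if its features satisfy (4). That bound is uniform in $\alpha$, so it applies even when $\alpha_i$ depends on the features.

• **Step 1.** *The information has order $nm$.*

Clearly $J_i\preceq CmI$. In the other direction, $J_i/m$ dominates $c$ times the sample residual covariance from the unweighted regression of $X_{i,j}$ on $U_{i,j}$. That bounded matrix is a function of the sample second moments, and it is Lipschitz wherever the $U$-block is at least $cI$. Its expected distance from $\Sigma_i$ is therefore $O(m^{-1/2})$. Assumption 1(c) now gives $J\succeq cnmI$ with probability tending to one.

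• **Step 2.** *The pilot is accurate.*

Within a cell, the true conditional law differs from the law proportional to $\omega_{i,\theta}$ by a factor $1+O(m^{-3})$. Also, $|T_i|\le Cm$ on $\mathcal Y$. Given the features, each summand of $\nabla\ell(\theta)$ thus has mean $O(m^{-2})$ and size $O(m)$. Therefore
$$|\nabla\ell(\theta)|=O_P(nm^{-2}+m\sqrt n).$$

Let $\Omega_i$ be the true covariance of $T_i$ given the cell of $Y_i$, with $\Omega_i=0$ if $Y_i\notin\mathcal Y$. For $|b-\theta|\le m^{-2}$, the cell law proportional to $\omega_{i,b}$ is within a factor $2$ of the true one. Hence $-\nabla^2\ell(b)\succeq\frac12\sum_i\Omega_i$.

Since $T_i-r_i$ is affine in $S_i$, for each unit vector $a$ there is $f\in\mathcal F$ with $E[a'\Omega_ia]=\|a'r_i\mathbf 1_{\mathcal Y}-f\|^2$. For a good item, (3) and (4) show that this is at least $a'J_ia-Cm^{5/6}$. The $\Omega_i$ are conditionally independent and $O(m^2)$, and the expected fraction of items that are not good is $O(1/m)$. Thus $\sum_i\Omega_i\succeq cnmI$ with probability tending to one.

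By concavity, the maximizer of $\ell$ then exists and lies within $O_P(m^{-3}+n^{-1/2})=o_P(m^{-2})$ of $\theta$. With probability tending to one, $\theta_0$ belongs to the ball
$$\mathcal B=\{b:|b-\theta|\le\sqrt p\,m^{-2}\}.$$
This ball contains a bounded number of grid points. By Le Cam's discretization argument, it suffices to treat $\theta_0\in\mathcal B$ as nonrandom.

• **Step 3.** *The estimating function is almost unbiased.*

Write $\psi=\rho\,e^{-(\theta-\theta_0)'T}$. For an affine function $a(S)$,
$$E[\psi\,a(S)]\ \propto\ \sum_{\text{cells}}\ \sum_{y\in\text{cell}}\rho(y)\,\omega_{\theta_0}(y)\,a(S(y))\,e^{\alpha'S(y)}.$$
On a cell, $e^{\alpha'S}$ agrees with a Taylor polynomial in $V$ of degree $D-1$, up to a relative error of at most $(Cm^{-3})^D\le n^{-2}$. The product of this polynomial and $a(S)$ has degree at most $D$, so it is orthogonal to $\rho$. Consequently
$$|E[\psi\,a(S)]|\le n^{-2}E|\psi\,a(S)|.\tag{9}$$

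• **Step 4.** *The estimating function is close to the efficient score.*

Let $\tilde P$ be the measure on $\mathcal Y$ that is proportional to $\omega_{\theta_0}$ within each cell and gives each cell its $P$-mass. Then $\tilde P=(1+O(1/m))P$ on $\mathcal Y$. The regression in Algorithm 1 is the orthogonal projection $\Pi$ onto $\mathcal F$ in $L^2(\tilde P)$. Since $T-r$ is affine in $S$, we have $\rho=r-\Pi r$ on $\mathcal Y$.

For a coordinate $r_l$ of $r$, put $f=\Pi r_l$. We always have $\|f\|\le C\sqrt m$. For a good item,
$$\tfrac12\|f\|^2\le\tilde E[f^2]=\tilde E[r_lf]\le|E[r_lf]|+\tfrac Cm\|r_l\|\,\|f\|\le Cm^{5/12}\|f\|.$$
In addition, $\psi=(1+O(1/m))\rho$, and $E[|r|^2\mathbf 1_{\mathcal Y^c}]$ is negligible. Therefore
$$\|\psi\|\le C\sqrt m,\qquad \mathbb E|\psi-r|^2+\mathbb E|\rho-r|^2\le Cm^{5/6}.\tag{10}$$

• **Step 5.** *Pooling across items.*

Given the features, the items are independent. By (9) with $a=1$ and by (10),
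$$\Psi(\theta)=\sum_ir_i+o_P(\sqrt{nm}).\tag{11}$$
By (3), $\sum_ir_ir_i'=J+O_P(m\sqrt n)$. Cauchy–Schwarz and (10) then give $\hat J=J+o_P(nm)$, which completes part (a).

Applying (9) to the coordinates of $T_i-r_i$ shows that $E[\psi_iT_i']=E[\psi_ir_i']+O(m^2/n^2)$. By (10), these matrices sum to $J+o_P(nm)$. Since $E|\psi_iT_i'|^2\le Cm^3$, we obtain $\sum_i\psi_iT_i'=J+o_P(nm)$. Uniformly over $b\in\mathcal B$,
$$-\nabla\Psi(b)=\sum_i\psi_iT_i'\,e^{-(b-\theta)'T_i}=\sum_i\psi_iT_i'+O\Big(\sum_i|\psi_i|\Big)=J+o_P(nm).$$

The map $b\mapsto b+\hat J^{-1}\Psi(b)$ thus has Lipschitz constant $o_P(1)$ on $\mathcal B$. It moves the center $\theta$ by $O_P((nm)^{-1/2})=o_P(m^{-2})$, so it maps $\mathcal B$ into itself with probability tending to one. After $D\ge\log n$ iterations,
$$\hat\theta-\theta=\hat J^{-1}\Psi(\theta)+o_P\big((nm)^{-1/2}\big).$$

By (11), $J^{1/2}(\hat\theta-\theta)=J^{-1/2}\sum_ir_i+o_P(1)$. Given the features, and on the event $J\succeq cnmI$, the fourth-moment Lyapunov ratio of this sum is $O(1/n)$ by (3). The central limit theorem gives part (b). $\square$

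### Proof of Proposition 2

An estimator can ignore periods, so we may take $m=\lfloor(1-\varepsilon)q\log\log n/h\rfloor$. Probabilities refer to a single item with parameters $(F,\theta^*,\alpha^*)$. Let $T_1$ be the first coordinate of $T$ and $e_1$ the first unit vector. For this proof, set
$$\gamma=\frac{\varepsilon h}3,\quad\delta=e^{-m(h+2\gamma)/q},\quad D=\lceil e^{m(h+3\gamma)/q}\rceil,\quad R=m^2D,\quad\tau=\frac1{mR}.$$
Then $D\le2(\log n)^{1-\varepsilon^2}$, and hence
$$\exp(m^CD)=n^{o(1)}\quad\text{for every fixed }C.\tag{12}$$

• **Step 1.** *Most histories can be identified from $V$ at resolution $\delta$.*

Partition the support of $F$ using $e^{O(m)}$ cubes of side $\delta^2$, which we call boxes. A bar denotes a quantity computed after moving each feature vector to the center of its box. On $\mathcal Y$, we have $\bar P/P\in[1/2,2]$ and $|\bar V-V|+|\bar T-T|\le Cm\delta^2$.

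Let $\mathcal T=\{y\in\mathcal Y:\bar P(y)\ge e^{-m(h+\gamma)}\}$. A Chernoff bound gives $\mathbb P[Y\notin\mathcal T]\le e^{-cm}$.

Call $y\in\mathcal T$ *isolated* if $|\bar V(y)-\bar V(\tilde y)|_\infty>\delta$ for every other $\tilde y\in\mathcal T$. Each $\tilde y\in\mathcal T$ satisfies $1\le2e^{m(h+\gamma)}P(\tilde y)$. Lemma 1 therefore gives
$$\mathbb P[Y\in\mathcal T\text{ is not isolated}]\le2e^{m(h+\gamma)}\cdot Cm(3\delta)^q\le e^{-cm}.$$

• **Step 2.** *There is a function $g=\sum_kc_ke^{\tau k'S}$, with $k\in\{0,\dots,R\}\times\{0,\dots,D\}^q$, such that*
$$\mathbb E(T_1-g)^2\le e^{-c_2m},\qquad\sum_k|c_k|\le n^{o(1)},\tag{13}$$
*for some $c_2>0$. Each $c_k$ is a symmetric function of the boxes of the $m$ feature vectors.*

For $s\in\mathbb R^q$, let $\sigma(s)=\big((e^{\tau s_l}-1)/\tau\big)_{l\le q}$. On $|s|\le Cm$, this map changes distances by at most a factor $2$. On isolated histories, the assignment $\sigma(\bar V(y))\mapsto\bar T_1(y)$ is thus bounded by $Cm$ and is $(Cm/\delta)$-Lipschitz.

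Extend it with the same bounds to a cube $[-Cm,Cm]^q$ that contains $\sigma(V(y))$ and $\sigma(\bar V(y))$ for all $y\in\mathcal Y$. Let $\Lambda$ be the approximating polynomial given by Jackson's theorem. Permuting the periods does not change the assignment, so $\Lambda$ can be chosen to depend only on the multiset of boxes. On $\mathcal Y$ we have $|\Lambda(\sigma(V))|\le Cm$, and on isolated histories
$$|\Lambda(\sigma(V))-T_1|\le Cm^2\Big(\frac1{\delta D}+\delta\Big)\le e^{-cm}.$$

To control large sales totals, let $\chi(N)$ be the polynomial in $e^{\tau N}$ of degree at most $R$ that equals $\mathbf 1\{N\le Km\}$ at $N=0,\dots,R$. Define
$$g=\chi(N)\,\Lambda(\sigma(V)).$$
For $N>R$, Lagrange's formula gives
$$|\chi(N)|\le\sum_{a=0}^R\prod_{b\ne a}\frac{|e^{\tau N}-e^{\tau b}|}{|e^{\tau a}-e^{\tau b}|}\le e^{\tau RN}\sum_{a=0}^R\frac{N^R}{a!\,(R-a)!}=e^{\tau RN}\frac{(2N)^R}{R!}\le e^{3N}.$$

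Since $|\Lambda|\le Cm$ on $[-1,1]^q$, its Chebyshev expansion shows that its coefficients have absolute sum at most $mC^D$. We also have $|\sigma(V)|\le BNe^{\tau BN}$ and $\log R=O(m)$. For $N>R$, it follows that
$$\log|\Lambda(\sigma(V))|\le CD\log N+CD\tau N\le N.$$
Hence $\mathbb E[g^2\mathbf 1\{N>R\}]\le e^{-R}\,\mathbb Ee^{9N}\le e^{Cm-R}$.

For $N\le R$ we have $|g|\le Cm$. Combining these bounds with Step 1 and $\mathbb ET_1^4\le Cm^4$ proves the first part of (13).

Finally, expand $g$ in exponentials. Each Lagrange factor and each coordinate of $\sigma$ has coefficients of absolute sum at most $4/\tau$. Thus $\sum_k|c_k|\le\exp(CR\log(1/\tau))$, which is $n^{o(1)}$ by (12).

• **Step 3.** *The function $g$ is a difference of two nonnegative combinations of product functions.*

Let $x_j=(X_j,W_j)$ and $\lambda=m^{-2}$. For boxes $A_1,\dots,A_m$, inclusion–exclusion (Ryser's formula) gives
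$$\sum_{\varsigma}\prod_j\mathbf 1_{A_{\varsigma(j)}}(x_j)=\lambda^{-m}\sum_{I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\prod_j\Big(1+\lambda\sum_{l\in I}\mathbf 1_{A_l}(x_j)\Big),$$
where $\varsigma$ runs over permutations.

By symmetry, each $c_k$ is a linear combination of $e^{O(m^2)}$ such sums, with coefficients at most $\sup|c_k|$. Therefore $g=g^+-g^-$, where $g^+$ and $g^-$ are finite combinations, with nonrandom nonnegative coefficients, of functions
$$e^{\tau k'S}\prod_ju(x_j),\qquad1\le u\le1+1/m,\quad|\tau k|\le C/m.\tag{14}$$
By (12) and (13), these coefficients sum to $n^{o(1)}$. In particular, $0\le g^\pm\le n^{o(1)}e^N$.

• **Step 4.** *Two populations of items are indistinguishable.*

Choose the exponent $c$ in $t=t_n$ so small that $t\le e^{c_2m/4}/\sqrt n$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of one item's features and sales whose densities with respect to $\mathbb P$ are proportional to
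$$a_0=1+tg^+,\qquad a_1=e^{tT_1}(1+tg^-).$$

Both laws are mixtures of items allowed in the proposition. To see this, multiply $\mathbb P$ by $e^{sT_1}$, where $s\in\{0,t\}$, and by one function of the form (14). The result is a product over periods of the measure
$$F(dx)\,u(x)\,e^{H(\eta+\Delta)-H(\eta)}\,Q_{\eta+\Delta}(y),\qquad\Delta=s\,e_1'X+\tau k'U=O(1/m).$$
After normalization, this is model (1) with coefficients $(\theta^*+se_1,\ \alpha^*+\tau k)$ and a feature law whose density relative to $F$ is $1+O(1/m)$. Thus every component of $\mathbb P_0$ has $\theta=\theta^*$, and every component of $\mathbb P_1$ has $\theta=\theta^*+te_1$.

Next,
$$a_1-a_0=t(T_1-g)+(e^{tT_1}-1-tT_1)+tg^-(e^{tT_1}-1).$$
The last two terms are at most $t^2n^{o(1)}e^{2N}$ in absolute value, and $\mathbb Ee^{4N}\le e^{Cm}=n^{o(1)}$. By (13),
$$\mathbb E(a_1-a_0)^2\le2t^2e^{-c_2m}+t^4n^{o(1)}=o(1/n).$$

Since $a_0\ge1$, we have $|\sqrt{a_1}-\sqrt{a_0}|\le|a_1-a_0|$. For the same reason, rescaling $\sqrt{a_0}$ and $\sqrt{a_1}$ to unit norm at most doubles their distance in $L^2(\mathbb P)$. The squared Hellinger distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore $o(1/n)$, and the total variation distance between $\mathbb P_0^{\otimes n}$ and $\mathbb P_1^{\otimes n}$ tends to zero.

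The two values of $\theta$ are at distance $t$. Under one of the two product laws, any estimator thus errs by at least $t/2$ with probability at least $1/2-o(1)$. Each product law is an average of instances with nonrandom $(F_i,\alpha_i)_{i\le n}$, so the same bound holds for one of those instances. $\square$
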